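# HOW MANY JACOBIANS DOES A VARIATIONAL INEQUALITY OVER A POLYTOPE REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marcotte's descent method for monotone variational inequalities uses no projection, but it differentiates the cost mapping. We ask how many Jacobians a method must form when it may also use N cost evaluations and Jacobian-vector products, with N arbitrary but independent of the dimension. Suppose that the first two derivatives of the cost are bounded along the chords of the feasible polytope. Then the best gap that a deterministic algorithm can guarantee over all polytopes with k ≥ 1 Jacobians is of exact order 1/k, whatever N is. With no Jacobian, the guarantee does not tend to zero as N grows. With p ≥ 2 bounded derivatives, and higher derivatives supplied at the same k points, the exact order is $k^{1-p}$. The difficult polytopes have dimension polynomial in k and N.

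## RÉSUMÉ

Pour les inéquations variationnelles monotones dont les deux premières dérivées sont bornées le long des cordes du polytope réalisable, le meilleur écart qu'un algorithme déterministe puisse garantir sur tous les polytopes avec k ≥ 1 jacobiennes est d'ordre 1/k. Aucun nombre d'évaluations du coût ou de produits jacobienne-vecteur, fixé indépendamment de la dimension, n'améliore cet ordre.

Key words: variational inequalities, gap function, oracle complexity, affine invariance, traffic assignment

## INTRODUCTION

When the cost mapping of a monotone variational inequality (VI) is a gradient, the Frank-Wolfe method reaches a gap of order 1/N with N cost evaluations. The constant is affine invariant and free of the dimension: see Jaggi [10]. For asymmetric costs, Marcotte [13] obtains the comparable recursion $g_{k+1}\le g_k(1-\alpha g_k)$, but he needs the Jacobian. His inner loop applies it to one extreme point after another, and is shown to stop because extreme points are finite in number. The Newton method of Marcotte and Dussault [14] uses the whole matrix.

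This suggests a question. If we want a guarantee of the Frank-Wolfe kind, must the whole Jacobian be formed, and how often? One might hope that a few Jacobians, supplemented by many cheap evaluations, would be enough. We show that this is false for deterministic methods. In the worst case over polytopes, a gap of ε requires on the order of 1/ε Jacobians. No dimension-free number of cost evaluations and Jacobian-vector products reduces this order.

Earlier complexity results concern other situations. For Euclidean smoothness of order p, the optimal rate $k^{-(3p-1)/2}$ was recently determined [18], [19]. Other norms have been treated when a strongly convex regularizer is available [1]. Approximate and reused Jacobians are studied in [2] and [4], again with Euclidean constants. For convex minimization, Doikov and Nesterov [6] obtain the affine-invariant rate $k^{-p}$, which is optimal up to logarithms [5], [9].

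The lower bounds in these works charge every evaluation. A bound that leaves cost evaluations uncharged is impossible for Lipschitzian gradients, and also when the Euclidean Lipschitz constant and diameter are bounded, since first-order methods then suffice [10], [15]. We know of no earlier bound of this kind.

Our proof uses a resisting oracle in the sense of Nemirovski and Yudin [16]. Partial soft maxima appear in the lower bounds of Garg et al. [8] and in [5]. The new ingredient is a smooth monotone mapping that is revealed at two speeds. A cheap evaluation uncovers one coordinate, whereas a Jacobian uncovers one block, and the smoothness constants do not depend on the length of the blocks.

The sections treat, in order:

1. The model of computation and the main theorem.
2. The two-speed mapping.
3. An algorithm attaining the optimal order.
4. The lower bound.
5. Consequences for traffic assignment, and limits of the result.

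## 1. FORMULATION OF THE PROBLEM

Let $\Phi\subset R^n$ be a polytope, and let $F:R^n\to R^n$ be infinitely differentiable and monotone on Φ. The VI asks for a zero in Φ of the gap function g. We also use the dual gap $g_D$:

$$g(x)=\max_{y\in\Phi}\,(x-y)^\top F(x),\qquad g_D(x)=\max_{y\in\Phi}\,(x-y)^\top F(y).$$

Monotonicity gives $0\le g_D\le g$ on Φ.

**Definition 1.1.** For $p\ge1$, let

$$M_p(F)=\sup\{\,|d^\top\nabla^pF(x)[h,\dots,h]|\ :\ x\in\Phi,\ \ d,h\in\Phi-\Phi\,\}.$$

These constants are affine invariant. They are analogous to those used in [6] and [10].

**Definition 1.2.** A *full call* at $x\in\Phi$ returns F(x) and all derivatives of F at x. A *light call* at $(x,h)\in\Phi\times R^n$ returns $F(x)$, $\nabla F(x)h$ and $\nabla F(x)^\top h$. A *(k,N)-algorithm* knows Φ, makes at most k full calls and N light calls in any adaptive order, and outputs a point $\hat x\in\Phi$. All other computation is free.

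**Theorem 1.1.** For each integer $p\ge2$ there is a constant $c_p>0$ such that the following statements hold.

i) For every polytope and every $k\ge1$, some deterministic (k,0)-algorithm guarantees

$$g(\hat x)\le\frac{p^p}{p!}\,\frac{M_p(F)}{(k+1)^{p-1}}.$$

It uses derivatives of order at most p−1.

ii) For all $k,N\ge0$ there is a polytope with 0-1 vertices, in dimension $n=O((k+1)^{13}(N+1)^7)$, with the following property. For every deterministic (k,N)-algorithm there is a monotone F such that $M_1(F),\dots,M_p(F)\le1$ and

$$g(\hat x)\ge g_D(\hat x)\ge\frac{c_p}{(k+1)^{p-1}}.$$

The conclusion of ii) also holds on a unit simplex whose dimension depends only on k and N.

The last bound does not involve N. The dimension has to grow with N, since n light calls at one point reproduce the Jacobian there.

## 2. PROPERTIES OF AN AUXILIARY MAPPING

Fix positive integers K and W, and set

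$$L=KW,\qquad H=500K,\qquad \eta=\frac1{100LH^2},\qquad \kappa=\frac{\eta}{8L}.$$

We divide the coordinates of $\xi\in R^L$ into K blocks of length W, and write $(b,r)$ for the index $(b-1)W+r$.

The mapping G below imitates the difference operator $(\xi_i-\xi_{i-1})_i$, where $\xi_0=H$. Unlike that operator, it switches off all later blocks once the last coordinate of some block is small.

Fix a nondecreasing $C^\infty$ function ψ with $\psi'\le2$ that vanishes exactly on $(-\infty,-9]$ and equals 1 on $[-8,\infty)$. Define

$$\phi(s,y)=\log\big(1+\psi(s)^2e^{s-y}\big),$$

$$s_1=H,\qquad s_{b+1}=-\log\big(e^{-s_b}+e^{-\xi_{b,W}}\big)-10,$$

$$\mu_{b,0}=0,\qquad \mu_{b,r}=\phi(s_b,\xi_{b,r})\quad(1\le r\le W),$$

$$G_{b,r}(\xi)=\mu_{b,r-1}-\mu_{b,r}+\eta\,\psi(s_b)^2\,\xi_{b,r}.\tag{2.1}$$

The mapping G is $C^\infty$ on $R^L$. From the definitions,

$$\min(s_b,\xi_{b,W})-11\le s_{b+1}\le\min(s_b,\xi_{b,W})-10,\tag{2.2}$$

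$$s_{b+1}=s_b-\mu_{b,W}-10\qquad\text{if } s_b\ge-8.\tag{2.3}$$

At a given ξ, let m be the last block with $s_m>-9$. For $b<m$ we have $s_b>1$, so $\psi(s_b)=1$ near ξ. For $b>m$, the functions $\mu_{b,r}$ and $G_{b,r}$ vanish at ξ with all their derivatives.

Let $E_j$ be the subspace of vectors whose coordinates after the j-th are zero.

**Lemma 2.1.**

i) $G_i$ depends only on $\xi_1,\dots,\xi_i$.

ii) If $\xi_{b,W}<1$, the blocks of G after the b-th vanish in a neighborhood of ξ.

iii) If $0\le j<L$ and $\xi,u\in E_j$, then $G(\xi)$, $\nabla G(\xi)u$ and $\nabla G(\xi)^\top u$ belong to $E_{j+1}$.

*Proof.* Point i) is immediate. In point ii), (2.2) gives $s_c<-9$ for all $c>b$.

For point iii), let $i=(b,r)>j+1$, so that $\xi_{i-1}=\xi_i=0$. If $r\ge2$, then $G_i(\xi)=0$ by (2.1). If $r=1$, the same follows from ii). Thus $G(E_j)\subset E_{j+1}$, and differentiation along $E_j$ gives $\nabla G(\xi)u\in E_{j+1}$. Finally, $\nabla G$ is lower triangular by i), so its transpose preserves $E_j$. □

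The next two results hold on the convex set

$$\Omega=\{\xi\in[-1,H+1]^L\ :\ \xi_{i+1}\le\xi_i+\kappa\ \text{ for } i<L\}.$$

**Lemma 2.2.** G is monotone on Ω.

*Proof.* Fix $\xi\in\Omega$ and $u\in R^L$, and denote derivatives along u by a dot. We must show that $\sum_{b\le m}Q_b\ge0$, where $Q_b=\sum_ru_{b,r}\dot G_{b,r}$.

Put $\sigma_b=\dot s_b$ and $|u_b|^2=\sum_r u_{b,r}^2$. Then $\sigma_1=0$, and $\sigma_{b+1}$ is a convex combination of $\sigma_b$ and $u_{b,W}$.

a. *The differences in one block.* Fix $b\le m$ and drop it from the notation. Set

$$t_r=1-e^{-\mu_r},\qquad \theta=(1+2\psi'/\psi)\,\sigma,\qquad e_r=u_r-\theta,$$

with $t_0=e_0=0$. Then $\dot\mu_r=-t_re_r$. Using $2e_re_{r-1}\le e_r^2+e_{r-1}^2$, we get

$$\begin{aligned}\sum_ru_r(\dot\mu_{r-1}-\dot\mu_r)&=\theta t_We_W+\sum_re_r(t_re_r-t_{r-1}e_{r-1})\\&\ge\tfrac12t_W(u_W^2-\theta^2)+\tfrac12\sum_r(t_r-t_{r-1})e_r^2.\end{aligned}\tag{2.4}$$

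If $s\ge-8$, then $\psi=1$, $\theta=\sigma$ and $t_r\le1$. If $-9<s<-8$, then $t_r\le\psi^2e^{-7}$ because $\xi_r\ge-1$, and so

$$t_r\theta^2\le(\psi+2\psi')^2e^{-7}\sigma^2\le\sigma^2/2.\tag{2.5}$$

In both cases $t_r\le\psi^2$ and $t_r\theta^2\le\sigma^2$.

The constraints $\xi_r\le\xi_{r-1}+\kappa$ give $t_{r-1}\le e^\kappa t_r\le(1+2\kappa)t_r$. Hence the last term of (2.4) is at least

$$-\kappa\sum_rt_re_r^2\ \ge\ -2\kappa\big(\psi^2|u_b|^2+W\sigma^2\big).$$

b. *The last term of (2.1).* Its contribution to $Q_b$ is

$$\eta\sum_r\big(\psi^2u_r^2+2\psi\psi'\sigma\xi_ru_r\big)\ \ge\ \frac\eta2\psi^2|u_b|^2-2\eta\,\psi'^2\,W(H+1)^2\sigma^2.$$

The subtracted quantity is zero if $s\ge-8$. Otherwise it is at most $\sigma^2/4$, by the choice of η.

c. *Summation.* For $b<m$ we have $\theta=\sigma_b$ and $\sigma_{b+1}=(1-t_W)\sigma_b+t_Wu_W$. Convexity of the square gives

$$t_W(u_W^2-\sigma_b^2)\ge\sigma_{b+1}^2-\sigma_b^2.$$

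Parts a and b therefore yield

$$Q_b\ge(\eta/2-2\kappa)\,\psi(s_b)^2|u_b|^2-2\kappa W\sigma_b^2+R_b,$$

where $R_b=(\sigma_{b+1}^2-\sigma_b^2)/2$ for $b<m$, and $R_m=-\sigma_m^2/2$. For $R_m$ we have used (2.5) in the case $s_m<-8$.

The terms $R_b$ sum to zero. Let $S=\sum_{b\le m}\psi(s_b)^2|u_b|^2$. For $2\le b\le m$ we have $\sigma_b^2\le\max_{c<b}u_{c,W}^2\le S$. Consequently

$$\sum_{b\le m}Q_b\ge(\eta/2-2\kappa-2\kappa L)\,S\ge0.\qquad\square$$

**Lemma 2.3.** Let $P_i=G_1+\dots+G_i$. For all $\xi\in\Omega$ and all i:

i) $|P_i(\xi)-(\xi_i-H)|\le10K$.

ii) For each $p\ge1$, $|\nabla^pP_i(\xi)[u,\dots,u]|\le\beta_p\|u\|_\infty^p$, where $\beta_p$ depends on neither K nor W.

*Proof.* Write $P_i=\tilde P_i+Z_i$, where $Z_i$ collects the terms containing η. Then $|Z_i|\le\eta L(H+1)\le1$.

Let $i=(b,r)$. If $s_1,\dots,s_{b-1}\ge-8$, telescoping with (2.3) gives

$$\tilde P_i=s_b-\phi(s_b,\xi_i)+10(b-1)-H.\tag{2.6}$$

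i) Let c be the first block among $1,\dots,b$ with $s_c<-8$, and let $c=b$ if there is none. We claim that

$$\tilde P_i+H=10(c-1)+y,\qquad\text{where }\ \min(s_c,\xi_i)-1\le y\le\xi_i.$$

If $s_c\ge-8$, this is (2.6) with $y=-\log(e^{-s_b}+e^{-\xi_i})$. If $s_c<-8$, the blocks after c contribute nothing and every $\mu_{c,r}$ lies in $[0,e^{-7}]$. Then (2.6), applied in block c, gives $s_c-1\le y\le s_c<\xi_i$. This proves the claim.

On Ω, the number H and all coordinates preceding the i-th are at least $\xi_i-1$. By (2.2), $s_c\ge\xi_i-1-11(c-1)$. Therefore

$$-(K+1)\le\tilde P_i+H-\xi_i\le10(K-1),$$

and adding $Z_i$ proves i).

ii) Assume $\|u\|_\infty\le1$. The function $e^{-s_b}$ is a positive combination of 1 and the functions $e^{-\xi_{c,W}}$, $c<b$. Up to an additive constant, $\lambda\mapsto-s_b(\xi+\lambda u)$ is thus the cumulant generating function of a random variable with values in $[-1,1]$. Its derivatives of positive order at zero are fixed polynomials in the moments. They are bounded by constants depending only on the order.

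Every partial derivative of φ of positive order is bounded on $R\times[-1,\infty)$. Indeed, φ equals $\log(1+e^{s-y})$ for $s\ge-8$ and vanishes for $s\le-9$. In between, it is a smooth function of $(s,e^{-y})$ on the compact set $[-9,-8]\times[0,e]$.

If $b\le m$, formula (2.6) holds near ξ, and the chain rule bounds the derivatives of $\tilde P_i$. If $b>m$, these derivatives coincide at ξ with those of $\tilde P_{(m,W)}$. Finally, the p-th derivative of $Z_i$ is at most $\eta L(H+1)\le1$ times a constant depending on p. □

## 3. A GAP-REDUCING ALGORITHM

The upper bound is the easier half of Theorem 1.1. We apply the contracting-point step of Doikov and Nesterov [6] to a monotone mapping, and analyze it by the monotonicity argument of Marcotte [13, Lemma 2.4].

**Algorithm 1**

1. Take any $x^0\in\Phi$ and set $j\leftarrow0$.

2. Make a full call at $x^j$. Let $F_j$ be the Taylor polynomial of F at $x^j$ of degree p−1, and set $\gamma_j\leftarrow p/(j+p)$.

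3. Find $c\in\Phi$ such that
$$(c-y)^\top F_j\big(x^j+\gamma_j(c-x^j)\big)\le0\qquad\text{for all } y\in\Phi.$$

4. Set $x^{j+1}\leftarrow x^j+\gamma_j(c-x^j)$ and $j\leftarrow j+1$. If $j=k$, output $x^k$. Otherwise return to 2.

Step 3 is a VI with a continuous mapping on a compact convex set, so it has a solution.

**Proposition 3.1.** Algorithm 1 satisfies Theorem 1.1 i).

*Proof.* Let $y\in\Phi$. Step 3 and Taylor's formula give

$$(c-y)^\top F(x^{j+1})\le M_p\gamma_j^p/p!.$$

Since $x^{j+1}-x^j$ is a positive multiple of $c-x^j$, monotonicity gives

$$(x^{j+1}-c)^\top F(x^{j+1})=(1-\gamma_j)(x^j-c)^\top F(x^{j+1})\le(1-\gamma_j)(x^j-c)^\top F(x^j).$$

Adding the two inequalities and maximizing over y, we obtain

$$g(x^{j+1})\le(1-\gamma_j)\,g(x^j)+M_p\gamma_j^p/p!.\tag{3.1}$$

Let $\pi_j=j(j+1)\cdots(j+p-1)$. Then $\pi_0=0$, $\pi_{j+1}(1-\gamma_j)=\pi_j$ and $\pi_{j+1}\gamma_j^p\le p^p$. Multiplying (3.1) by $\pi_{j+1}$ and summing yields $\pi_k\,g(x^k)\le k\,p^pM_p/p!$. It remains to note that $\pi_k\ge k(k+1)^{p-1}$. □

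*Remark.* For p = 2, step 3 is an affine monotone VI and the bound reads $2M_2/(k+1)$. If $0<g(x^j)\le M_2$, the alternative choice $\gamma_j=g(x^j)/M_2$ turns (3.1) into Marcotte's recursion with $\alpha=1/(2M_2)$. For p ≥ 3 the subproblem need not be monotone, and we make no claim about its arithmetic cost.

## 4. WORST-CASE ANALYSIS

We now hide the coordinates of G along an unknown branch of a tree. Set

$$K=k+1,\qquad W=N+1,\qquad \varepsilon=\frac{\kappa}{2H},$$

and take an alphabet of $q\ge3L/\varepsilon=4800L^3H^3$ letters.

**Definition 4.1.** A *tree polytope* is the convex hull of points $v_\tau$, indexed by the words τ of length L, together with vectors $a_\omega$, indexed by the nonempty words ω of length at most L. We require

$$a_\omega^\top v_\tau=1\ \text{ if ω is a prefix of τ},\qquad 0\le a_\omega^\top v_\tau\le L/q\ \text{ otherwise}.\tag{4.1}$$

We also require, for every τ and every possibly empty word ω of length less than L,

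$$\sum_{\text{letters } c}a_{\omega c}^\top v_\tau\le1.\tag{4.2}$$

**Example 4.1.** The unit simplex with $q^L$ vertices is a tree polytope. Take for $a_\omega$ the indicator of the words beginning with ω.

**Example 4.2.** The polynomial codes of Kautz and Singleton [11] give a much smaller one. Let q be prime, and identify a word ω of length i with the polynomial $\omega_1+\omega_2z+\dots+\omega_iz^{i-1}$ over the field $\mathbb F_q$. Index the coordinates by the triples $(i,z,z')$ with $1\le i\le L$, $z,z'\in\mathbb F_q$ and $z\ne0$. For ω of length i, let $\chi_\omega$ be the indicator of the q−1 triples $(i,z,\omega(z))$. Put

$$a_\omega=\frac{\chi_\omega}{q-1},\qquad v_\tau=\sum_{i=1}^L\chi_{\tau_1\cdots\tau_i}.$$

Two distinct words of length i agree at no more than i−1 values of z, which gives (4.1). For each $z\ne0$, exactly one choice of the last letter gives the polynomial a prescribed value at z, which gives (4.2).

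By Bertrand's postulate we may take $q\le9600L^3H^3$. The dimension is then less than $Lq^2=O(K^{13}W^7)$.

From now on Φ is any tree polytope.

**Definition 4.2.** An $L\times n$ matrix A is *admissible* for a word ω of length L if the following holds for all i and τ. The number $(Av_\tau)_i$ is within ε of 1 when τ and ω share their first i letters, and within ε of 0 otherwise. We associate with A the mapping

$$F_A(x)=H^{-1}A^\top G(HAx).$$

**Lemma 4.1.** Let A be admissible. Then:

i) $F_A$ is monotone on Φ.

ii) $M_p(F_A)\le2^{p+2}\beta_pH^{p-1}$ for every $p\ge1$.

iii) If $x\in\Phi$ and $(Ax)_L\le1/H$, then $g_D(x)\ge1/16$.

*Proof.* For $x\in\Phi$, the vector Ax is within ε, coordinate by coordinate, of a nonincreasing vector of $[0,1]^L$. This holds at the points $v_\tau$ and is preserved by convex combinations. Hence $HAx\in\Omega$, and i) follows from Lemma 2.2.

Let $d\in\Phi-\Phi$ and $w=Ad$, and put $w_{L+1}=0$. The same observation gives

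$$\|w\|_\infty\le2,\qquad \sum_{i=1}^L|w_i-w_{i+1}|\le2(1+2L\varepsilon)\le4.$$

Summation by parts yields

$$d^\top F_A(x)=H^{-1}\sum_{i=1}^L(w_i-w_{i+1})\,P_i(HAx).\tag{4.3}$$

We differentiate p times along $h\in\Phi-\Phi$. Since $\|HAh\|_\infty\le2H$, Lemma 2.3 ii) gives ii).

For iii), take $y=(x+v_\omega)/2$ and $w=A(x-v_\omega)$. Then $(Ay)_i-1$ is within ε of $w_i/2$. By Lemma 2.3 i), $H^{-1}P_i(HAy)$ is within $0.02+\varepsilon$ of $w_i/2$. Moreover,

$$\sum_{i=1}^Lw_i(w_i-w_{i+1})=\tfrac12w_1^2+\tfrac12\sum_{i=1}^L(w_i-w_{i+1})^2\ge\tfrac12w_L^2.$$

Formula (4.3) therefore gives

$$(x-y)^\top F_A(y)\ge\tfrac18w_L^2-2(0.02+\varepsilon).$$

Since $|w_L|\ge1-\varepsilon-1/H\ge0.99$, the right-hand side exceeds 1/16. □

The next lemma makes a new row of A invisible to all earlier calls.

**Lemma 4.2.** Let ω be a word of length less than L, and let U be a subspace of $R^n$ of dimension at most 2L. There exist a letter c and a vector a orthogonal to U such that

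$$|(a-a_{\omega c})^\top v_\tau|\le2L/q\qquad\text{for all }\tau.$$

*Proof.* Equip $X=\operatorname{span}\Phi$ with the norm whose unit ball is the convex hull of the points $\pm v_\tau$. By (4.1) and (4.2),

$$\sum_c|a_{\omega c}^\top x|\le\|x\|\qquad(x\in X).$$

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(u_l)$ be such a basis of $U\cap X$. Averaging over the letters, we find c with $\sum_l|a_{\omega c}^\top u_l|\le2L/q$. The restriction of $a_{\omega c}$ to $U\cap X$ thus has norm at most $2L/q$.

By the Hahn-Banach theorem, this restriction extends to a functional f on X with the same norm. The functional $a_{\omega c}-f$ on X vanishes on $U\cap X$. It therefore extends to a linear functional a on $R^n$ that vanishes on U. □

**Proposition 4.1.** For every deterministic (k,N)-algorithm there is an admissible A such that the output on $F_A$ satisfies $g_D(\hat x)\ge1/16$.

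*Proof.* We choose the letters of ω and the rows of A in order while the algorithm runs. Let j be the number of rows already chosen, initially zero. Let U be the span of all points and directions submitted so far, including those of the current call.

Each new letter and row is supplied by Lemma 4.2 for the current U. Even after adjoining the output, $\dim U\le2N+k+1\le2L$. By (4.1) and $3L/q\le\varepsilon$, the completed matrix will be admissible.

Consider a call made when j rows have been chosen. All later rows will be orthogonal to the submitted vectors. Hence $\xi=HAx$ lies in $E_j$ and is already determined. The same is true of $u=Ah$ in a light call.

a. *Light call.* The correct answer is

$$H^{-1}A^\top G(\xi),\qquad A^\top\nabla G(\xi)u,\qquad A^\top\nabla G(\xi)^\top u.\tag{4.4}$$

By Lemma 2.1 iii), it involves only the first j+1 rows. We choose one more row and answer.

b. *Full call.* Let b be the block containing the index j+1. Then $\xi_{b,W}=0$. By Lemma 2.1 i) and ii), the mapping $F_A$ is determined near x by the first bW rows. We choose the missing ones, at most W in number, and answer.

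All answers are correct for the completed matrix. When the algorithm stops, $j\le kW+N=L-1$. We adjoin $\hat x$ to U and choose the remaining rows. Then $(A\hat x)_L=0$, and Lemma 4.1 iii) applies. □

*Proof of Theorem 1.1.* Part i) is Proposition 3.1. For part ii), use Example 4.2, or Example 4.1 for the simplex. Divide $F_A$ by the known constant $\Lambda_pK^{p-1}$, where

$$\Lambda_p=\max_{1\le l\le p}2^{l+2}\beta_l\,500^{l-1}.$$

Lemma 4.1 ii) gives $M_1,\dots,M_p\le1$, and Proposition 4.1 gives the result with $c_p=1/(16\Lambda_p)$. □

The bound extends to randomized algorithms if light calls have finite precision. Say that they have *precision δ* if h is restricted to $\Phi-\Phi$ and each returned vector may carry an adversarial error e, with $|d^\top e|\le\delta$ for all $d\in\Phi-\Phi$. Full calls remain exact.

**Proposition 4.2.** Let δ > 0, and let q be sufficiently large in terms of k, N and δ. For every randomized (k,N)-algorithm whose light calls have precision δ, there are an admissible A and a choice of errors such that $g_D(\hat x)\ge1/16$ with probability at least 1/2.

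*Proof.* Draw ω uniformly, and let the i-th row of A be $a_{\omega_1\cdots\omega_i}$. This matrix is admissible by (4.1).

Consider a simulated run in which the counter j advances as in Proposition 4.1. A light call is answered by (4.4), after setting to zero the coordinates of ξ and u beyond the j-th. A full call is answered as if the rows after block b were zero. By Lemma 2.1, each answer depends only on the letters up to the updated counter. Given the past, the remaining letters are thus independent and uniform.

Write each direction h as a difference of two points of Φ. Counting the output, at most 3L points x are then submitted. For each of them, (4.2) shows that $\sum_{i>j}(Ax)_i$ has expectation at most $L/q$, where j is the counter at submission. Let $0<\zeta<1/H$. By Markov's inequality, all these nonnegative sums are at most ζ with probability at least $1-3L^2/(q\zeta)$.

On this event the simulated full answers are exact, by Lemma 2.1 i) and ii). Tested against $d\in\Phi-\Phi$, the vectors (4.4) are fixed smooth functions of $Ax,Ah,Ad\in[-1,1]^L$. The simulated light answers therefore have error at most Cζ, where C depends only on K and W. Also $(A\hat x)_L\le\zeta$, so Lemma 4.1 iii) applies.

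Take $\zeta\le\delta/C$ and $q\ge6L^2/\zeta$. Let the actual oracle give the simulated answers as long as they are permitted, and exact answers afterwards. The two runs coincide on the above event, whose probability is at least 1/2. Averaging over ω gives the required matrix. □

For N = 0 no errors occur, so the order $k^{1-p}$ is optimal for randomized algorithms using k exact full calls.

## 5. CONSIDERATIONS FOR TRAFFIC ASSIGNMENT

The simplex of Example 4.1 is the flow polytope of one origin-destination pair with unit demand and n parallel links. Adding a common constant to the link costs makes them positive without changing g or the constants $M_p$. Theorem 1.1 ii) thus applies to traffic assignment with asymmetric link interactions, with $\log n=O(L\log 2L)$.

On this network the need for a Jacobian already appears for linear costs, which a single full call determines completely.

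**Proposition 5.1.** Let Φ be the unit simplex of $R^n$, with $n\ge(N+1)2^{N+2}$. For every deterministic (0,N)-algorithm there is a skew-symmetric matrix B, with entries in $[-1,1]$, such that the output on $F(x)=Bx$ satisfies $g(\hat x)\ge1/3$.

*Proof.* Let $L=N+1$, $a_0=(1,\dots,1)^\top$ and $S_0=\{1,\dots,n\}$. We may assume that exactly N calls are made, and we regard the output as the L-th submission. After the i-th submission, consider the vectors of $[-1,1]^n$ that are supported on $S_{i-1}$ and orthogonal to everything submitted so far. Let $a_i$ be an extreme point of this polytope.

As in the rounding argument of Beck and Fiala [3], at least $|S_{i-1}|-2L$ coordinates of $a_i$ equal ±1, since there are at most 2L orthogonality equations. After a possible change of sign, the set $S_i$ of coordinates equal to 1 satisfies

$$|S_i|+2L\ge(|S_{i-1}|+2L)/2.$$

As $n\ge2L\cdot2^L$, the set $S_L$ is nonempty. Define

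$$B=\frac13\sum_{i=1}^L\big(a_{i-1}a_i^\top-a_ia_{i-1}^\top\big).$$

The vectors of the i-th call are orthogonal to $a_i,\dots,a_L$, so the answer depends only on $a_0,\dots,a_i$. For $l\in S_L$,

$$(B\hat x)_l=(a_L-a_0)^\top\hat x/3=-1/3.$$

Since $\hat x^\top B\hat x=0$, we get $g(\hat x)\ge1/3$.

To bound an entry $B_{ll'}$, let i be the first index for which l and l′ are not both in $S_i$. If there is none, the entry is zero. Otherwise only the terms i and i+1 of the sum can contribute, and their absolute values are at most 2 and 1. □

These results call for some comments.

i) For skew-symmetric matrices with entries in $[-1,1]$, multiplicative weights reach any fixed gap with O(log n) cost evaluations [7]. For every fixed target in (0, 1/3), the deterministic complexity is therefore of exact order log n. The lower bounds for matrix games in [12] and [17] address a different parameter, the accuracy.

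ii) Marcotte's Algorithm 2 uses F only through light calls, when α is fixed in advance and the line search proceeds by evaluations of F. By Theorem 1.1 ii) with k = 0, its total number of extreme points and line search trials admits no bound in terms of the accuracy and $M_1,\dots,M_p$ alone. The same holds for the number of calls of every deterministic quasi-Newton or Krylov scheme built from light calls.

iii) Our lower bounds use specially constructed polytopes, or networks of exponential size. We have not proved them for networks of polynomial size, nor for randomized algorithms with exact light calls. We have not tried to optimize the exponents in the dimension.
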